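# Erasing Outliers by Random Smoothing: How Many Can a Hölder Density Model Absorb?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothed influence function measures the effect of outliers on one kernel estimator. We ask how many outliers can be made harmless for all procedures together. The data are $n$ independent draws from a density on $[0,1]^d$ that is bounded away from zero and lies in a known $\beta$-Hölder ball, and $k$ of them are replaced. The outliers are *erased* if one randomized smoothing returns $n$ points whose law approaches that of a clean sample in total variation. For $\beta\le d/2$, even one outlier cannot be erased. For $\beta>d/2$, $\beta\ne d$, erasure is possible if and only if
$$k=o\left(\min\{n^{(2\beta-d)/(4\beta)},\ n^{(4\beta-d)/(8\beta+4d)}\}\right).$$
At $\beta=d$ we obtain the threshold up to a logarithmic factor. If the outliers are chosen independently of the sample, the first term alone is the threshold for every $\beta>d/2$. Tests tolerate more: for every $\beta>0$, all tests can be robustified at no asymptotic cost if and only if $k=o((n/\log n)^{\beta/(2\beta+d)})$.

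**Keywords** *robustness, smoothed influence function, nonparametric, Le Cam deficiency, adversarial contamination.*

**JEL Classification** C12, C13, C14

## 1 Introduction

Since Hampel (see [13]), robustness has mostly been studied one estimator at a time, through the influence function. Tamine (see [21]) adapted this tool to kernel functionals. He showed that the M, L and R estimators of a regression have a bounded smoothed influence function, and he proposed to examine other nonparametric and semiparametric estimators in the same way.

His tool suggests a count of tolerable outliers. A kernel density estimate in dimension $d$ has a smoothed influence function of order $h^{-d}$, so $k$ outliers move it by about $k/(nh^d)$. Its standard deviation is of order $(nh^d)^{-1/2}$. With the usual bandwidth for smoothness $\beta$, the outliers are negligible when
$$k=o\left(n^{\beta/(2\beta+d)}\right).\tag{1}$$
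The question behind this calculation concerns the model itself. How many outliers can it absorb before some statistical problem becomes harder? Can one smoothing of the data protect every estimator?

Earlier answers concern given problems. Huber (see [15]) solved robust testing between two distributions, and minimax rates under contamination are known for many losses (see [8], [17]). The closest work in aim is that of Cai and Zhou (see [5]). They robustify all Gaussian regression procedures by showing that binned medians are asymptotically equivalent to Gaussian data. Their errors are independent and symmetric, and the equivalence concerns the medians rather than the full sample. Sampling correctors (see [6]) restore a structural property of a corrupted distribution, without reproducing the law of the original sample. Sample amplification (see [1]) uses the same total variation criterion as we do, but starts from clean data.

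We answer the two questions for independent samples from a Hölder density bounded away from zero, except for a logarithmic factor at $\beta=d$. Condition (1) is correct, up to a logarithm that we identify, for all tests together. For all decision problems together the threshold is smaller by a power of $n$, and it changes form at $\beta=d/2$ and at $\beta=d$. Above $\beta=d$ it matters whether the outliers may depend on the sample. A separation of this kind is known for Gaussian mean testing (see [7]). We know of no earlier determination of these thresholds.

Section 2 defines erasure and gives its decision-theoretic meaning. Section 3 states the main theorem and its consequence for regression estimators. Section 4 treats tests, and section 5 describes the smoothing procedure. All proofs are in the appendix.

## 2 Robustness of a nonparametric model

### 2.1 Model and contamination

Let $I=[0,1]^d$, $\beta>0$, $s=\lceil\beta\rceil-1$ and $M>1$. We assume throughout:

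**(A1)** The clean sample $X=(Z_1,\dots,Z_n)$ is i.i.d. with density $f$ on $I$. Its law is denoted by $P_f$.

**(A2)** $f$ belongs to the known class $\mathcal F$ of densities such that $f\ge1/M$, all derivatives of order at most $s$ are bounded by $M$, and those of order $s$ are $(\beta-s)$-Hölder with constant $M$.

**Definition 1** *A $k$-contamination is a Markov kernel $A$ from $I^n$ to $I^n$ that changes at most $k$ observations. It is blind if the altered indices and their new values are chosen independently of the sample.*

- Suprema will run over pairs $(f,A)$, so even a blind contamination may be tailored to $f$.
- Outliers outside $I$ are covered, since they can first be sent to a fixed point of $I$.

### 2.2 Erasing outliers

**Definition 2** *The erasure error is*
$$E_n(k)=\inf_\Phi\ \sup_{f\in\mathcal F}\ \sup_A\ \mathrm{TV}(\Phi AP_f,\ P_f),$$
*where $\Phi$ ranges over Markov kernels from $I^n$ to $I^n$ and $A$ over $k$-contaminations. We write $E_n^b(k)$ when $A$ is restricted to be blind.*

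This is Le Cam's deficiency (see [16]) of the contaminated experiment with respect to the clean one. Its parameter is the pair $(f,A)$, whereas a statistician's loss involves only $f$. The next result shows that this makes no essential difference.

A decision problem consists of a measurable action space and a loss $W(f,\cdot)$ with values in $[0,1]$. We write $R(f,\delta)$ for the risk of a randomized rule $\delta$ on clean data, and $R(f,A,\delta)$ for its risk under $A$.

**Theorem 1** *Under (A1) and (A2), the supremum over all decision problems of*
$$\inf_\delta\sup_{f,A}R(f,A,\delta)-\inf_\delta\sup_fR(f,\delta)$$
*lies between $E_n(k)/2$ and $E_n(k)$.*

## 3 The number of outliers that can be erased

For $\beta>d/2$, put
$$\kappa_n=\begin{cases}n^{(2\beta-d)/(4\beta)}&\text{if }\beta\le d,\\ n^{(4\beta-d)/(8\beta+4d)}&\text{if }\beta\ge d.\end{cases}$$

**Theorem 2** *Assume (A1) and (A2), and let $1\le k_n\le n$.*

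*(i) If $\beta\le d/2$, then $\liminf_n E_n^b(1)>0$.*

*(ii) If $\beta>d/2$, then $E_n^b(k_n)\to0$ if and only if $k_n=o(n^{(2\beta-d)/(4\beta)})$.*

*(iii) If $\beta>d/2$ and $\beta\ne d$, then $E_n(k_n)\to0$ if and only if $k_n=o(\kappa_n)$.*

*(iv) If $\beta=d$, then $k_n=o(n^{1/4})$ is necessary for $E_n(k_n)\to0$, and $k_n=o(n^{1/4}(\log n)^{-3/2})$ is sufficient.*

- The exponents come from one quantity. A smoothing that preserves the law of clean samples can move a typical local contrast of counts at scale $h$ only by $o(\kappa(h))$, where
$$\kappa(h)=(\sqrt n\,h^{d-\beta})^{1/2},\qquad n^{-1/(2\beta)}\lesssim h\lesssim n^{-1/(2\beta+d)}.\tag{2}$$
Blind outliers need to be hidden only at the finest scale. Outliers that depend on the sample must be hidden at every scale, and $\kappa_n$ is the minimum of (2).
- For $d=1$, the value $\beta=1/2$ is also the boundary for equivalence with Gaussian white noise (see [4], [19]). We do not use that equivalence.

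**Corollary 3** *Suppose that the sufficient condition in (iii) or (iv) holds. There are kernels $\Phi_n$ such that, for every sequence of statistics $T_n$, the law of $T_n$ computed after contamination and smoothing by $\Phi_n$ is within $o(1)$ of its clean law in total variation. The bound is uniform in $f$, $A$ and $T_n$.*

This holds because measurable maps do not increase total variation.

- Take the last coordinate of $Z$ as the response. Every limit law that holds on clean data for the Nadaraya–Watson, M, L or R estimators of [21] then remains valid, with the same bias and variance.
- The same is true of data-driven bandwidths, semiparametric estimators and the coverage of confidence bands. No influence function has to be computed.

## 4 Robustification of tests

Let $\rho_n=(\log n/n)^{\beta/(2\beta+d)}$, the rate for estimating $f$ in supremum norm. Define
$$\Delta_n(k,m)=\sup_{W,\delta}\ \inf_{\delta'}\ \sup_{f,A}\ [R(f,A,\delta')-R(f,\delta)],$$
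where the first supremum runs over all problems with $m$ actions and all rules $\delta$. Tests correspond to $m=2$.

**Theorem 4** *Assume (A1) and (A2), with any $\beta>0$.*

*(i) For $n,m\ge2$ and $k\ge1$, we have $\Delta_n(k,m)\le C\sqrt{k\rho_n\log m}$, where $C$ depends only on $d,\beta,M$.*

*(ii) For $1\le k_n\le n$, we have $\Delta_n(k_n,2)\to0$ if and only if $k_n\rho_n\to0$.*

- The hypotheses are arbitrary subsets of $\mathcal F$. The robust test loses no size or power asymptotically, at any density.
- Between the thresholds of theorems 2 and 4, each test can be protected, but no common smoothing protects them all.

## 5 The smoothing procedure

### 5.1 Local moments

We identify functions with measures, and point configurations with counting measures. Let $t(z)\in\mathbb R^q$ list the nonconstant monomials of degree at most $s$, and let $\mu_0=\int_It$. For a finite signed measure $\nu$ on $I$, put
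$$S(\nu)=\Big(\nu(I),\int t\,d\nu\Big).$$

Call *log-polynomial* the exponential of a polynomial of degree at most $s$. By the inverse function theorem there is $r>0$ such that each $\mu$ with $|\mu-\mu_0|\le r$ is the mean of $t$ under a unique log-polynomial density $g_\mu$, which is smooth in $\mu$. For $v=(N,w)$ with $N>0$ and $|w/N-\mu_0|\le r$, put $G_v=Ng_{w/N}$, so that $S(G_v)=v$. If $s=0$, then $t$ is empty and $g_\mu=1$.

The cells of level $l$ are the dyadic cubes of side $h_l=2^{-l}$. Let $S_l(\nu)$ list the values of $S$ on these cells, each mapped affinely onto $I$. Rescaling the functions $G_v$ gives, when they are defined, a function $\Pi_l\nu$ that is log-polynomial on each cell and has the same $S_l$ as $\nu$. Such fits are studied in [2].

Write $\mathrm{Poi}(G)$ for the Poisson process with intensity $G$. If $G$ is log-polynomial on the cells of level $l$, the conditional law of the process given $S_l$ does not depend on $G$. *Redrawing given $S_l$* means sampling from this law and putting the points in random order. Let $K(v,\cdot)$ be the conditional law of $S_1$ given $S=v$, in the version fixed in lemma 6. Applied independently in each cell, $K$ takes $S_l$ to $S_{l+1}$.

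Fix $\tau\in(0,1)$. Let $J$ and $L$ be the first levels with $h_J\le n^{-1/(2\beta+d)}$ and $h_L^\beta\le\tau n^{-1/2}$. **For blind outliers, the procedure simply redraws the sample given $S_L$.**

### 5.2 Smoothing at all scales

For general outliers, let $\gamma=|\beta-d|/2$ if $\beta\neq d$, and $\gamma=\beta/2$ otherwise. Split the sample into two halves $x$ and $y$, and let $n'$ be the size of $x$. For $J\le l\le L$, put
$$b_l=2^{-\gamma(l-J)}+2^{-\gamma(L-l)}+\frac1{\log n},\qquad n_l=(n'+\sqrt n\log n)\Big(\frac{h_L}{h_l}\Big)^\beta\frac{b_l}{b_L}.$$
Since $\gamma<\beta$, the $n_l$ increase. The randomized map $\Psi(x\mid y)$ is defined as follows.

1. Let $\hat f$ be $\Pi_J$ of the empirical law of $y$, if this is defined and takes values in $[1/(2M),2M]$. Otherwise let $\hat f=1$.
2. Take from $x$ consecutive groups $\xi_{J+1},\dots,\xi_L$ with independent Poisson sizes of means $n_l-n_{l-1}$.
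3. Let $U_{J+1}$ be $S_{J+1}$ of a fresh $\mathrm{Poi}(n_J\hat f)$.
4. For $l=J+1,\dots,L$, put $V_l=U_l+S_l(\xi_l)$. If $l<L$, obtain $U_{l+1}$ by applying $K$ to $V_l$ in each cell.
5. Redraw points given $S_L=V_L$ and keep the first $n'$.

If points run out in step 2 or 5, return $n'$ uniform points. **The procedure returns $(x^\circ,y^\circ)$, where $x^\circ=\Psi(x\mid y)$ and $y^\circ=\Psi(y\mid x^\circ)$.**

Several ingredients are borrowed. Exchanging two halves comes from Nussbaum [19], and dyadic refinement of a Poisson sample from [3]. Redrawing given a sufficient statistic and adding points from a pilot estimate are both used in [1]. Noise at every level of a partition is used for private synthetic data in [14].

## 6 Conclusion

In the Hölder density model, the calculation based on the smoothed influence function gives, up to a logarithm, the number of outliers that all tests can tolerate. Protecting all decision problems is polynomially more demanding, and a single random smoothing achieves it whenever it can be achieved, apart from the logarithmic gap at $\beta=d$. That gap remains open. We have not treated dependent data, unknown smoothness or the computational cost of the procedure.

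## A Proofs

Constants $c,C$ depend only on $d,\beta,M$ unless stated otherwise. Terms $o(1)$ are uniform in $f$ but may depend on $\tau$.

### A.1 Proof of theorem 1

Composing a rule with $\Phi$ gives the upper bound.

For the lower bound, fix $\eta>0$. Let $(f_i)$ be dense in $\mathcal F$ for the $L^1$ norm, and let $(\phi_j)$ be uniformly dense among continuous functions $I^n\to[0,1]$. Every ball of the convex set $\mathcal F$ is uncountable, so there are distinct $f_{ij}\in\mathcal F$ with $\mathrm{TV}(P_{f_{ij}},P_{f_i})\le\eta$. Take $I^n$ as action space, put
$$W(f_{ij},x)=\tfrac12\left(1+\phi_j(x)-P_{f_{ij}}\phi_j\right),$$
and put $W=1/2$ at all other densities. The identity rule has clean risk $1/2$. Under contamination, any rule $\Phi$ has maximal risk at least
$$\tfrac12+\tfrac12\sup_{i,j,A}(\Phi AP_{f_i}-P_{f_i})\phi_j-\eta\ \ge\ \tfrac12+\tfrac12E_n(k)-\eta.\qquad\square$$

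### A.2 Preliminaries on local moments

Let $p_N$ be the density of $\sum_{i\le N}t(z_i)$ for independent uniform $z_i$, with $p_N=1$ if $s=0$. The first lemma is a conditional limit theorem of the type proved by Diaconis and Freedman [9].

**Lemma 5** *There is $N_0$ such that $p_N$ exists and is continuous for $N\ge N_0$. For large $N$ and $|w/N-\mu_0|\le r$, we have $p_N(w)>0$ and, uniformly for $j=1,2$ and $z_i\in I$,*
$$\frac{p_{N-j}\big(w-\sum_{i\le j}t(z_i)\big)}{p_N(w)}=\prod_{i\le j}g_{w/N}(z_i)\,\big(1+O(1/N)\big).$$
*The left side is the conditional density of $j$ of the points given $S=(N,w)$.*

*Proof.* Assume $s\ge1$. Put $\mu=w/N$, and let $\varphi$ be the characteristic function of $t-\mu$ under $g_\mu$. Van der Corput's estimate (see [20], proposition 2.1) states that
$$\Big|\int_Ie^{i\xi\cdot t}g\Big|\le C\|g\|_{C^1}|\xi|^{-1/s}.$$
Moreover, $|\varphi|<1$ away from zero and the covariance of $t$ is nonsingular. By compactness, $|\varphi(\xi)|\le(1+|\xi|^2)^{-c}$ uniformly in $\mu$. Hence $\int|\xi|^e|\varphi|^N=O(N^{-(e+q)/2})$ for fixed $e\geq0$ and large $N$.

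The centred sum therefore has a continuous density $q_N$ under $g_\mu$. By Fourier inversion and dominated convergence, $N^{q/2}q_N(0)$ converges uniformly to a Gaussian density at zero. Thus $q_N(0)\ge cN^{-q/2}$.

By exponential tilting, the ratio in the statement equals $\prod_i g_\mu(z_i)\,q_{N-j}(y)/q_N(0)$, where $y=j\mu-\sum t(z_i)$ is bounded. Now
$$(2\pi)^q[q_{N-j}(y)-q_N(0)]=\mathrm{Re}\int\varphi^{N-j}(e^{-i\xi\cdot y}-\varphi^j)\,d\xi,$$
and $e^{-i\xi\cdot y}-\varphi^j=-i\xi\cdot y+O(|\xi|^2)$. Also $|\mathrm{Im}\,\varphi^{N-j}|\le CN|\xi|^3|\varphi|^{N-j-1}$. Both terms thus contribute $O(N^{-1-q/2})$. $\square$

Choose $r_1\le r/2$ with the following property: if $|\mu-\mu_0|\le r_1$, then the rescaled and normalized restriction of $g_\mu$ to each cell of level 1 gives $t$ a mean within $r/2$ of $\mu_0$. Call $v=(N,w)$ *regular* if the integer $N$ exceeds a large constant and $|w/N-\mu_0|\le r_1$.

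**Lemma 6** *(a) If $\eta$ is Poisson on $I$ with constant intensity $\lambda$, then $\mathrm{TV}(S(\eta+\delta_z),S(\eta))\le C\lambda^{-1/2}$ for all $z\in I$.*

*(b) There is a version of $K$ such that, whenever $v=(N,w)$ and $v-S(\delta_z)$ are regular, the translate of $K(v-S(\delta_z),\cdot)$ by $S_1(\delta_z)$ is within $CN^{-1/2}$ of $K(v,\cdot)$ in total variation.*

*Proof.* Put $\pi_\lambda(v)=e^{-\lambda}\lambda^Np_N(w)/N!$ for $N\ge N_0$, and $\pi_\lambda(v)=0$ otherwise. Lemma 5 gives
$$\frac{\pi_\lambda(v-S(\delta_z))}{\pi_\lambda(v)}=\frac{G_v(z)}\lambda\big(1+O(1/N)\big).\tag{3}$$
We use the following elementary bound. If probability laws $P,Q$ have components with densities $p,p'$, then for any set $B$ on which $p>0$,
$$\mathrm{TV}(P,Q)\le1-\int_Bp+\int_Bp\,|1-p'/p|.\tag{4}$$

For (a), we may assume $\lambda$ large. Take $B=\{\lambda/2\le N\le2\lambda,\ |w/N-\mu_0|\le r\}$. Its complement has probability at most $Ce^{-c\lambda}$. On $B$, the ratio (3) has mean absolute deviation $O(\lambda^{-1/2})$ from 1.

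For (b), note that $S$ is the image of $S_1$ under a surjective linear homomorphism $(\mathbb Z\times\mathbb R^q)^{2^d}\to\mathbb Z\times\mathbb R^q$. Disintegrate the product of counting and Lebesgue measures along this map. This gives measures $du$ on the fibres that are translates of one another. On the fibre over $v$, set
$$K_0(v,du)=\frac{\prod_j\pi_{2^{-d}}(u_j)}{\pi_1(v)}\,du.$$
For almost every regular $v$, this is the conditional law of $S_1$ restricted to the event that all counts are at least $N_0$.

By lemma 5 with $j=2$, the conditional mean of $|S_1-S_1(G_v)|^2$ is $O(N)$. With Chebyshev's inequality, this gives
$$1-C/N\le\int K_0(v,du)\le1,\qquad\int|u-S_1(G_v)|^2K_0(v,du)\le CN.\tag{5}$$
The integrands are continuous with compact support, so (5) extends to every regular $v$. We can therefore modify $K$ on a null set so that $K(v,\cdot)\ge K_0(v,\cdot)$ for every regular $v$.

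Let $B=\{|u-S_1(G_v)|\le cN\}$ with $c$ small. Suppose that $z$ lies in cell $j$, at rescaled position $z'$. By (3), the density ratio on $B$ of the translated $K_0(v-S(\delta_z),\cdot)$ to $K_0(v,\cdot)$ is
$$\frac{2^dG_{u_j}(z')}{G_v(z)}\big(1+O(1/N)\big).$$
The fraction equals 1 at $u=S_1(G_v)$, because $G_v$ is log-polynomial on each cell. The ratio is thus $1+O((1+|u-S_1(G_v)|)/N)$. We conclude by (4) and (5). $\square$

**Lemma 7** *Let $H$ be an intensity on $I$ with $S(H)=v=(\lambda,w)$, where $\lambda$ is large and $|w/\lambda-\mu_0|\le r/2$. Suppose that $H=G_v(1+u)$, with $\|u\|_\infty\le\delta$ and $\lambda\delta^2\le1$. Then*
$$\chi^2\big(S(\mathrm{Poi}(H))\,\|\,S(\mathrm{Poi}(G_v))\big)\le C(\delta^2+\lambda^2\delta^4).$$

*Proof.* Take expectations under $\mathrm{Poi}(G_v)$. The likelihood ratio of the processes is $\Lambda=\prod(1+u(z_i))$, and that of $S$ is $E[\Lambda\mid S]$. With $e_2=\int u^2G_v\le\lambda\delta^2$,
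$$E\Big(\Lambda-1-\sum u(z_i)\Big)^2=\exp(e_2)-1-e_2\le\lambda^2\delta^4.$$
It remains to bound $E[\sum u(z_i)\mid S]$.

Put $\mu=w/\lambda$. Since $S(H)=S(G_v)$, the function $ug_\mu$ is orthogonal to all polynomials of degree at most $s$. Hence $\mu'\mapsto\int ug_{\mu'}$ and its gradient vanish at $\mu$. Write $S=(N,N\hat\mu)$. On $\{N\ge\lambda/2,\ |\hat\mu-\mu_0|\le r\}$, lemma 5 gives
$$\Big|E\Big[\sum u(z_i)\,\Big|\,S\Big]\Big|\le N\Big|\int ug_{\hat\mu}\Big|+C\delta\le C\delta\,(1+N|\hat\mu-\mu|^2).$$
This has second moment $O(\delta^2)$. The complementary event has probability at most $Ce^{-c\lambda}$, and there we use the bound $N\delta$. $\square$

Finally, the smoothness of $\mu\mapsto g_\mu$ has the following consequence. If $P$ is a polynomial of degree at most $s$ with small oscillation on a cell of level $l$, and $\delta$ is small, then on that cell
$$H=e^P(1+O(\delta))\quad\Longrightarrow\quad\Pi_lH=e^P(1+O(\delta)).\tag{6}$$
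By (A2) and Taylor's formula for $\log f$, this applies to $H=f$ with $\delta=h_l^\beta$ when $l$ is large.

### A.3 Proof of sufficiency in theorem 2 (ii)

Let $G=\Pi_Lf$ and $\lambda=nh_L^d\asymp\tau^{d/\beta}n^{(2\beta-d)/(2\beta)}$. By (6), $\mathrm{TV}(P_f,P_G)\le C\sqrt n\,h_L^\beta\le C\tau$. Redrawing given $S_L$ preserves $P_G$.

Let $T_j$ be $S_L$ of $j$ independent points from $G$, for $n/2\le j\le n$. Where all counts are at least $N_0$, its density at $v=(N_c,w_c)_c$ is
$$j!\,e^{\ell(v)}\prod_c h_L^{dN_c}\,p_{N_c}(w_c)/N_c!,$$
where $\ell$ is linear and $\ell(S_L(\delta_z))=\log G(z)$. Suppose that $z$ lies in cell $c$, at rescaled position $z'$. Outside an event of probability at most $Ch_L^{-d}e^{-c\lambda}$, lemma 5 shows that the density ratio of $T_{j-1}+S_L(\delta_z)$ to $T_j$ is
$$\frac{G_{v_c}(z')}{jh_L^dG(z)}\big(1+O(1/\lambda)\big).$$
The fraction equals 1 at the mean of $v_c$, and $v_c$ has variance $O(\lambda)$. By (4), the two laws are within $C\lambda^{-1/2}$.

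Condition on the blind contamination and replace its outliers one at a time. This gives $E_n^b(k)\le C\tau+Ck\lambda^{-1/2}$. Let $n\to\infty$, then $\tau\to0$. $\square$

### A.4 Proof of sufficiency in theorem 2 (iii) and (iv)

Put $\lambda_l=n_lh_l^d$. We have $n_l\asymp\tau\sqrt n\,h_l^{-\beta}b_l$ and $\sum b_l\le C$. Moreover,
$$\sum_{l=J}^L\lambda_l^{-1/2}\le C\tau^{-1/2}n^{-1/4}\sum_{l=J}^Lh_l^{(\beta-d)/2}b_l^{-1/2}.$$
By the choice of $\gamma$, the last sum is of the order of its first term if $\beta>d$, and of its last term if $\beta<d$. It is $O((\log n)^{3/2})$ if $\beta=d$. For fixed $\tau$, the hypothesis on $k=k_n$ therefore gives
$$k\sum_l\lambda_l^{-1/2}\to0,\qquad\min_l\lambda_l\ge n^c.\tag{7}$$
Since $n_J\gg\sqrt n\log n$, points run out in step 2 with probability $o(1)$. For clean data we may thus treat the $\xi_l$ as independent processes $\mathrm{Poi}((n_l-n_{l-1})f)$. We shall use the bound $\mathrm{TV}(\mathrm{Poi}(G),\mathrm{Poi}(H))\le\|\sqrt G-\sqrt H\|_2$.

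**The pilot.** Let $\hat P_y$ be the empirical law of $y$. Each coordinate of $h_J^{-d}S_J(\hat P_y-f)$ has variance $O(h_J^{2\beta})$. Call $y$ *good* if all of them are at most $h_J^\beta\log n$ in absolute value. By Bernstein's inequality, this has probability $1-o(1)$. The smoothness of the fit and (6) give
$$\|\hat f-f\|_\infty\le Ch_J^\beta\log n\ \text{ for good }y,\qquad E\big[\|\hat f-f\|_2\,1_{\rm good}\big]\le Ch_J^\beta.\tag{8}$$
Changing $k$ points of a good $y$ changes $\hat f$ by at most $Ck/(nh_J^{d/2})$ in $L^2$. It therefore changes the law of $\mathrm{Poi}(n_J\hat f)$ by at most $Ck\lambda_J^{-1/2}$.

**Clean data keep their law.** Fix a good $y$, and define
$$G_J=n_J\hat f,\qquad H_l=G_{l-1}+(n_l-n_{l-1})f,\qquad G_l=\Pi_lH_l.$$
We claim that, for large $n$ and a constant $C_1$ independent of $\tau$,
$$\|G_l-H_l\|_\infty\le C_1n_lh_l^\beta.\tag{9}$$
Suppose this holds below level $l$. We have
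$$G_{l-1}-n_{l-1}f=n_J(\hat f-f)+\sum_{J<j<l}(G_j-H_j),\tag{10}$$
and the supremum norm of this function is at most $C\tau\sqrt n(\log n+C_1)$. Since $b_{l-1}\ge1/\log n$, it follows that $G_{l-1}/n_{l-1}=f+O(h_l^\beta\log^2n)$.

On a cell of level $l$, write $f=e^P(1+O(h_l^\beta))$. Then $G_{l-1}=n_{l-1}e^{P+Q}$, where $Q$ is a polynomial of degree at most $s$ and $Q=O(h_l^\beta\log^2n)$. With $\alpha=n_{l-1}/n_l$,
$$H_l=n_le^{P+\alpha Q}\big(1+O(h_l^\beta+\|Q\|_\infty^2)\big).$$
As $\|Q\|_\infty^2=o(h_l^\beta)$, property (6) yields (9) with a constant that does not involve $C_1$. This closes the induction. It also shows that $G_l/n_l$ and $H_l/n_l$ converge uniformly to $f$.

Apply lemma 7 in each cell, with $\lambda\asymp\lambda_l$ and $\delta=Ch_l^\beta$. This is allowed because $\lambda_lh_l^{2\beta}\le Ch_J^{d/2}\to0$. Let $\epsilon_l$ be the total variation distance between $S_l(\mathrm{Poi}(H_l))$ and $S_l(\mathrm{Poi}(G_l))$. Summing Kullback–Leibler divergences over the cells gives
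$$\epsilon_l^2\le Ch_l^{-d}\big(h_l^{2\beta}+\lambda_l^2h_l^{4\beta}\big)\le C\big(h_l^{2\beta-d}+\tau^2nh_l^{2\beta+d}\big).$$
Since $\beta>d/2$, we obtain $\sum_l\epsilon_l\le C\tau+o(1)$.

Now $V_{J+1}$ has the law of $S_{J+1}(\mathrm{Poi}(H_{J+1}))$. If $V_l$ had the law of $S_l(\mathrm{Poi}(G_l))$, then by sufficiency $V_{l+1}$ would have the law of $S_{l+1}(\mathrm{Poi}(H_{l+1}))$. Successive maximal couplings therefore give variables $\bar V_l$, distributed as $S_l(\mathrm{Poi}(G_l))$, such that
$$P(V_l\ne\bar V_l\text{ for some }l)\le C\tau+o(1).\tag{11}$$

By (9) and (10), $\mathrm{Poi}(G_L)$ is within $C\tau(1+h_J^{-\beta}\|\hat f-f\|_2)$ of $\mathrm{Poi}(n_Lf)$. The latter has at least $n'$ points with probability $1-o(1)$. Averaging over $y$ with (8), we find that the law of $(x^\circ,y)$ is within $C\tau+o(1)$ of $P_f$. Applying this again with the halves exchanged gives the same bound for $(x^\circ,y^\circ)$.

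**The outliers disappear.** Call a run of $\Psi$ *typical* if $y$ is good and every cell value $(N,w)$ of every $V_l$ satisfies $N\ge\lambda_l/(4M)$ and $|w/N-\mu_0|\le r_1/2$. Let $e(x,y)$ be the probability of an atypical run given the input. By (7), (11) and Poisson concentration, $Ee(x,y)\le C\tau+o(1)$ for clean input.

We claim that, for every $(x',y')$ differing from $(x,y)$ in at most $k$ points,
$$\mathrm{TV}\big(\Psi(x\mid y),\Psi(x'\mid y')\big)\le e(x,y)+Ck\sum_l\lambda_l^{-1/2}.\tag{12}$$
We may assume that $y$ is good. Use the same group sizes in both runs, and put $\omega_l=\sum_{j\ge l}(\xi_j-\xi_j')$. This is a signed sum of at most $2k$ point masses, and $\omega_{L+1}=0$. We couple the runs so as to maintain
$$U_l'=U_l+S_l(\omega_l).\tag{13}$$
In this way the second run compensates in advance for the outliers it has not yet read.

At level $J+1$, we can achieve (13) except with probability $Ck\lambda_J^{-1/2}$. This follows from the stability of the pilot and from lemma 6(a), applied to the independent component of constant intensity $n_J/(2M)$ in the fresh process.

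If (13) holds at level $l$, then $V_l'=V_l+S_l(\omega_{l+1})$. Pass from $V_l$ to $V_l'$ one point mass at a time. If $V_l$ satisfies the conditions for a typical run, all intermediate cell values are regular, by (7). Lemma 6(b) then gives (13) at level $l+1$, except with probability $Ck\lambda_l^{-1/2}$. At the last level $V_L'=V_L$, so the outputs can be taken equal. This proves (12).

The bound (12) holds for every $(x',y')$, so the outliers may depend on the clean data in any way. It couples the first outputs $x^\circ$ of the clean and contaminated procedures, with failure probability $C\tau+o(1)$. The clean pair $(x^\circ,y)$ is within $C\tau+o(1)$ of $P_f$, so $Ee(y,x^\circ)\le C\tau+o(1)$. A second use of (12) couples the outputs $y^\circ$. Hence $\limsup E_n(k_n)\le C\tau$ for every $\tau$. $\square$

### A.5 Proof of theorem 2 (i) and of necessity in (ii)–(iv)

Let $\psi$ be smooth, supported in the interior of $I$, bounded by 1, odd under a reflection of $I$, and equal to 1 on a small cube. It then equals $-1$ on the reflected cube. We call these two cubes the *plateaus*. Divide $I$ into $D=h^{-d}$ cells, and let $\psi_j$ be the copy of $\psi$ in cell $j$. For a small constant $c_0$ and $a\le c_0h^\beta$, the densities
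$$f_\theta=1+a\sum_j\theta_j\psi_j,\qquad\theta\in\{-1,1\}^D,$$
belong to $\mathcal F$. Write $P_\theta=P_{f_\theta}$ and take $\theta$ uniform. Given a clean sample $x$, the $\theta_j$ are independent, with means
$$m_j(x)=\tanh\ell_j(x),\qquad\ell_j(x)=\sum_i\operatorname{artanh}(a\psi_j(x_i)).$$

**Lemma 8** *Let $h$ lie in the range (2) and let $a=c_0h^\beta$. Suppose that $\epsilon:=\sup_\theta\mathrm{TV}(\Phi_nP_\theta,P_\theta)\to0$. Let $X'$ be the output of $\Phi_n$ on $X\sim P_\theta$, and let $j$ be an independent uniform cell. Then*
$$\ell_j(X')-\ell_j(X)=o_P(a\,\kappa(h)).$$

*Proof.* Put $\sigma=a\sqrt n$, which is bounded away from zero. Let $Y=\sum_j\log(1+\theta_jm_j(X))$, and define $Y'$ in the same way from $X'$. Changing one observation changes $Y$ by $O(a)$. By reflection, the law of $Y$ given $\theta$ does not depend on $\theta$. The Efron–Stein inequality thus gives $\operatorname{Var}Y\le C\sigma^2$.

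Let $P$ be the law of $(\theta,X,X')$, and let $Q$ be the product of the laws of $\theta$ and $(X,X')$. Then $dP=e^YdQ$. Also $dP'=e^{Y'}dQ$ defines a probability. Under each of $P$ and $P'$, the law of $(\theta,X')$ is within $\epsilon$ of the law of $(\theta,X)$ under $P$. Hence, for every real $u$,
$$E_P\big[(1-e^{u-Y})1_{Y'>u}\big]=P(Y'>u)-E_{P'}\big[e^{u-Y'}1_{Y'>u}\big]\ge E_P\big[(1-e^{u-Y})1_{Y>u}\big]-2\epsilon.$$
Equivalently,
$$E_P\big[|1-e^{u-Y}|\,1\{\text{exactly one of }Y,Y'\text{ exceeds }u\}\big]\le2\epsilon.$$
Integrate over $|u-EY|\le(B+1)\sigma$, where $B\ge1$. For $0<\eta\le1$, the integral is at least $c\eta^2\sigma$ on the event $\{|Y-EY|\le B\sigma,\ |Y-Y'|>\eta\sigma\}$. Therefore
$$P(|Y-Y'|>\eta\sigma)\le C/B^2+CB\epsilon/\eta^2,$$
which shows that $Y-Y'=o_P(\sigma)$.

Let $U=\sum_j(m_j(X)-m_j(X'))^2$. The Hellinger affinity of the two product posteriors is
$$E_P\big[e^{(Y'-Y)/2}\mid X,X'\big]\le e^{-U/8}.$$
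On $\{U>8\eta\sigma\}$, Markov's inequality shows that $|Y-Y'|>\eta\sigma$ has conditional probability at least $1-e^{-\eta\sigma/2}$. Hence $U=o_P(\sigma)$.

For a uniform $j$, it follows that $m_j(X')-m_j(X)=o_P(\sqrt{\sigma h^d})$, and $\sqrt{\sigma h^d}\asymp a\kappa(h)\to0$. Finally, $\ell_j(X)$ has mean and variance $O(nh^da^2)=O(1)$, so we may invert $\tanh$. $\square$

**Planting.** Let $X^*$ be obtained by replacing $k$ randomly chosen points of $X$ by independent uniform points on a given plateau. Let $p\asymp h^d$ be the probability of that plateau, and $N(x)$ the number of points of $x$ in it. Since $f_\theta$ is constant on the plateau, the density $\Lambda$ of $X^*$ with respect to $P_\theta$ satisfies
$$\Lambda=\frac{\binom Nk}{\binom nkp^k}\le\Big(\frac N{np}\Big)^k,\qquad E_\theta\Lambda^2=Ep^{-O}\le e^{k^2/(np)}.\tag{14}$$
Here $O$ is the size of the intersection of two independent random $k$-subsets. The last inequality is Hoeffding's comparison of hypergeometric and binomial laws.

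Suppose now that, along a subsequence, $\Phi_n$ erases at least $c\kappa(h)$ outliers with error $o(1)$. Reducing their number, we may assume $k\asymp\kappa(h)$, so that $k^2\le Cnh^d$. The identity is a contamination, so lemma 8 applies.

Plant on the positive plateau of a uniform cell $j$, and put $T=\ell_j/(ka)$. The removed points contribute $O(kah^d)$ to $\ell_j$ in absolute mean. Thus
$$T(X^*)=T(X)+1+o_P(1).\tag{15}$$
By (14), the law of $(\theta,j,X^*)$ is contiguous to that of $(\theta,j,X)$. Hence $\Phi_n$ changes $T$ by $o_P(1)$ on both inputs.

**Blind outliers.** Let $\beta\ge d/2$ and $h\asymp n^{-1/(2\beta)}$. Then
$$k\asymp\kappa(h)\asymp\sqrt{nh^d}\asymp n^{(2\beta-d)/(4\beta)},$$
and $T(X)=O_P(1)$. By (15), $E\arctan T(\Phi_nX^*)-E\arctan T(X)$ stays bounded away from zero. But for each $j$ the planting is blind, so erasure forces this difference to vanish.

This contradiction proves necessity in (ii). Since $E_n\ge E_n^b$, it also proves necessity in (iii) and (iv) for $\beta\le d$. Taking $k=1$ gives (i) for $\beta=d/2$. For $\beta<d/2$, the densities used at $\beta=d/2$ belong to $\mathcal F$ when $c_0$ is small, so (i) follows.

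**Outliers depending on the sample.** Let $\beta>d$ and $h\asymp n^{-1/(2\beta+d)}$, so that $\kappa(h)\asymp\kappa_n$. Draw an independent phase $\phi$ uniformly in $[0,2\pi]$, and put
$$F(x)=\cos(\pi T(x)-\phi).$$
Let $\tilde X$ be whichever of $X$ and $X^*$ has the larger value of $F$. For each $(j,\phi)$ this is a $k$-contamination. By (15), $F(X^*)=-F(X)+o_P(1)$, so $EF(\tilde X)\to2/\pi$.

The law of $(\theta,j,\tilde X)$ is bounded by the sum of the corresponding laws for $X$ and $X^*$. Hence $\Phi_n$ again changes $T$ by $o_P(1)$, and $EF(\Phi_n\tilde X)\to2/\pi$. Erasure, applied for each $(\theta,j,\phi)$, gives instead $EF(\Phi_n\tilde X)=EF(X)+o(1)=o(1)$. This contradiction completes the proof of theorem 2. $\square$

### A.6 Proof of theorem 4

**Part (i).** We combine the stability of posteriors under bounded likelihood ratios (see [10]) with the exponential mechanism of McSherry and Talwar [18]. The link between such stability and robustness was drawn by Dwork and Lei [11].

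We may assume that $n$ is large and $k\rho_n\le1$. Take a dyadic $h\asymp(\log n/n)^{1/(2\beta+d)}$. Round the data to a much finer dyadic grid, so fine that replacing any $f$ by its histogram changes $P_f$ by at most $1/n$. At a cost of $1/n$, we may suppose that $\delta$ uses only rounded data, and we seek $\delta'$ of the same kind.

Such rules form a compact convex set of finite dimension, and risks are affine on it. By the minimax theorem (see [12]), it suffices to bound the excess Bayes risk for each finitely supported prior on the pairs $(f,A)$.

For $i=1,2$, let $B_i(x)$ be the set of $f\in\mathcal F$ whose mass on each cell of side $h$ is within $iC_2h^d\rho_n$ of the empirical mass. For large $C_2$, three facts hold.

- By Bernstein's inequality, $P_f(f\notin B_1(X))\le1/n$.
- If $x'$ differs from $x$ in at most $k$ points, then $B_1(x)\subset B_2(x')$, because $k/n\le C_2h^d\rho_n$.
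- $B_2(x')$ has diameter $O(\rho_n)$ in supremum norm. Indeed, on a block of $(s+1)^d$ cells, the difference of two members is within $O(h^\beta)$ of a polynomial of degree at most $s$. Such a polynomial is determined by its cell averages, and these are $O(\rho_n)$.

Let $\varpi_x$ be the posterior of $f$ given a clean rounded sample $x$. Let $\tilde\varpi_x$ be $\varpi_x$ conditioned on $B_2(x)$, chosen arbitrarily if this set is null. As $f$ ranges over $B_2(x')$, the ratio of the likelihoods at $x'$ and $x$ varies by a factor of at most $e^{Ck\rho_n}$. Therefore
$$\mathrm{TV}(\tilde\varpi_{x'},\varpi_x)\le\varpi_x(B_1(x)^c)+Ck\rho_n.\tag{16}$$
The first term has mean at most $1/n$.

For $u>0$, let $\delta'(x')$ choose action $i$ with probability proportional to $\exp(-u\int W(f,i)\,d\tilde\varpi_{x'})$. The same formula with $\varpi_x$ defines a rule on clean data whose Bayes risk is within $(\log m)/u$ of the optimum. The two laws of the action differ by at most $2u$ times the right side of (16). The excess Bayes risk is thus at most
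$$(\log m)/u+Cu(k\rho_n+1/n)+1/n.$$
Optimizing over $u$ proves (i), and with it sufficiency in (ii).

**Necessity in (ii).** Suppose that $k_n\rho_n\ge c$ along a subsequence. Use the densities $f_\theta$ of A.5, with $h\sim C_3(\log n/n)^{1/(2\beta+d)}$ and $C_3$ large. We test $\prod_j\theta_j=1$ against $\prod_j\theta_j=-1$. Put
$$\lambda=nh^d,\qquad\varrho=\int_I\sqrt{1-a^2\psi^2},\qquad V=\lambda a^2\int_I\psi^2.$$
For $a\le c_0h^\beta$ we have $\lambda\log\varrho=-V/2+o(1)$. By continuity, we can choose such an $a$ with $V\ge1$ and $D\varrho^\lambda=\sqrt{2\pi V}$. Then $V\asymp\log n$ and $a\asymp\rho_n$. Reducing $k$, we may assume $ka\to b\in(0,1]$.

Condition on the cell counts $N_j$. With probability $1-o(1)$, they all equal $\lambda+O(\sqrt{\lambda\log n})$, and then $\varrho^{N_j}\sim\varrho^\lambda$. The variables $\zeta_j=\theta_j\ell_j(X)$ are conditionally independent. The identity
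$$1+a\psi=\sqrt{1-a^2\psi^2}\,e^{\operatorname{artanh}(a\psi)}$$
shows that $\zeta_j$ has law $\varrho^{N_j}e^yQ_j(dy)$. Here $Q_j$ is the law of a sum of $N_j$ i.i.d. symmetric variables bounded by $2a$, with total variance $V(1+o(1))$.

The Berry–Esseen error for $Q_j$ is $O(\lambda^{-1/2})=o(V^{-1/2})$. Uniformly in $j$, for fixed $y_1<y_2$ and all real $y$, we therefore have
$$D\,P(y_1\le\zeta_j\le y_2)\to\int_{y_1}^{y_2}e^y\,dy,\qquad D\,P(y\le\zeta_j\le y+1)\le Ce^y.$$
On each half-line $(-\infty,y]$, the $\zeta_j$ thus converge to a Poisson process with intensity $e^y$. Moreover, $\sum_je^{-2|\zeta_j|}=O_P(1)$. Two consequences follow.

- The product $\prod_j|m_j(X)|=\prod_j\tanh|\zeta_j|$ is bounded away from zero in probability.
- Let $\mathcal E$ be the event that exactly one $\zeta_j$ is at most 2 and that it lies in $(0,b/2)$. Then $P(\mathcal E)$ has a positive limit.

The Bayes test $\delta^*$ reports the sign of $\prod_j\ell_j$. Any other test has clean excess Bayes risk $E[\prod_j|m_j|\,1\{\text{it disagrees with }\delta^*\}]$. If $\Delta_n(k,2)\to0$, the robustification $\delta'$ of $\delta^*$ must therefore agree with $\delta^*$ on clean data with probability $1-o(1)$.

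Define $\tilde X$ as follows. Outside $\mathcal E$, change nothing. On $\mathcal E$, plant $k$ points in the exceptional cell $j$, on the plateau where $\psi_j=-\theta_j$. This lowers $\zeta_j$ by $b+o_P(1)$ and changes every other $\zeta_i$ by at most $1+o(1)$. Except with probability $o(1)$, it makes $\zeta_j$ the only negative value. The Bayes risk of $\delta^*$ thus increases by $P(\mathcal E)+o(1)$.

It remains to transfer this to $\delta'$. Let $\mathcal G_j$ be the set of $(\theta,x)$ for which $\zeta_j$ is the only negative value and the count of that plateau is at most $np+C\sqrt{\lambda\log n}$. These sets are disjoint. Since $k=O(\sqrt{\lambda/\log n})$, the planted sample belongs to the relevant $\mathcal G_j$ except with probability $o(1)$. On $\mathcal G_j$, (14) bounds the planting density by
$$\exp\big(Ck\sqrt{\log n/\lambda}\big)\le C'.$$
Summing over $j$, we get, uniformly over events $B$,
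$$P((\theta,\tilde X)\in B)\le(1+C')P((\theta,X)\in B)+o(1).$$
Hence $\delta'$ also agrees with $\delta^*$ on $\tilde X$ with probability $1-o(1)$. Its contaminated Bayes risk then exceeds the clean Bayes risk of $\delta^*$ by a positive constant. This contradicts $\Delta_n(k,2)\to0$. $\square$
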